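\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{algorithmic,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\S{\mathcal{S}}
\def\C{\mathcal{C}}
\def\X{\mathcal{X}}

\begin{document}
\title{On the Limits of Sequential Testing for Halfspaces and Other Structured Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a support belongs to a known collection of halfspaces, restricted to $n$ sensor locations in $\R^d$, and that $q$ noiseless measurements suffice to identify it. This paper determines the expected number of noisy measurements needed in the worst case over such problems. Fix an error probability $\delta$ and two distributions whose log-likelihood ratio has finite variance. If $d\le q\le n$ and $d$ grows faster than $(\log\log n)^3$, the answer is $(1-\delta+o(1))D^{-1}q\log\min\{q,\,d\log n/\log q\}$, where $D$ is the smaller of the two Kullback--Leibler divergences. The same formula holds for balls, for classes of VC dimension $d$ and, when $D=D(f_0||f_1)$, for boxes. In this range the largest possible cost per noiseless measurement is $(1-\delta+o(1))D^{-1}(\log d+\log\log n)$. When $n$ is unrestricted, that cost can be of order $d^{1/3}$ for halfspaces and boxes, exponentially more than the logarithm familiar from sparse recovery.
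\end{abstract}

\section{Introduction}
In many support recovery problems the active components form a pattern, such as a region of a sensor field. A sequential procedure can exploit the pattern in two ways. It can skip components whose state is implied by others, and it can use later measurements to expose earlier mistakes. We ask how much the second advantage is worth.

Let $\X$ be a set of at most $n$ components, and let the support $\S\subset\X$ belong to a known class $\C$. Measurement $j$ of component $i$ is an independent draw
\begin{equation}\label{eqn:model}
y_{i,j}\sim\begin{cases} f_0 & i\notin\S\\ f_1 & i\in\S.\end{cases}
\end{equation}
If $q$ noiseless measurements identify $\S$, we write the number of noisy measurements as $mq$. When $q=n$, $m$ is the average number of measurements per dimension.

For unstructured supports of size $s\ll n$, Malloy and Nowak \cite{MN11} showed that coordinate-wise procedures need $m$ of about $\log s/D(f_0||f_1)$, and that sequential thresholding succeeds with $(\log s+\log\log n)/D(f_0||f_1)$. They later removed the second term \cite{MN14}. Lower bounds for general procedures appear in \cite{Castro}, and closely related results on noisy threshold functions in \cite{FRPU,GLX25}.

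For structured supports, one can repeat each noiseless query, which gives $m=O(\log q)$ \cite{Kaar,Nowak}. T\'anczos and Castro \cite{TC} replace each query by an asymmetric sequential test and obtain nearly optimal procedures for intervals, stars and submatrices. Sometimes much more is possible. Binary search tolerates noise with $m=O(1)$ \cite{BZ,FRPU}. Nowak \cite{Nowak} proved that any finite collection $\C$ of halfspaces can be searched with $O(\log|\C|)$ noisy queries, in every dimension, provided every point of $\R^d$ may be queried. It is therefore natural to expect that for halfspaces on a given set of locations, $d$ takes the role of sparsity and $m=O(\log d)$.

We show that this is false, and find the correct limit. The role of sparsity is taken by
\begin{equation}\label{eqn:sstar}
s_*=\min\left\{q,\ \frac{d\log n}{\log q}\right\}.
\end{equation}
Our contributions are \emph{1)} a procedure for arbitrary classes, with a finite sample guarantee, \emph{2)} collections of halfspaces and boxes on which no sequential procedure does better to first order, and \emph{3)} the resulting worst case limit $m\sim(1-\delta)\log s_*/D$, proved when $d\to\infty$ and $\log(s_*/d)=o(d^{1/3})$. Here $\delta$ is the error probability and $D$ the smaller of the two divergences. For boxes the constants match when $D=D(f_0||f_1)$. Table \ref{table1} lists three cases.

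\begin{table}[ht]
\caption{Worst case $m$ for halfspace classes, up to a factor $1-\delta+o(1)$, when $d\le q\le n$ and $d/(\log\log n)^3\to\infty$}
\label{table1}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|l}
\hline\hline
\emph{Noiseless cost} & \emph{Necessary and sufficient $m$}\\
\hline
$q\ge n^{c}$, fixed $c>0$ & $(\log d)/D$\\
\hline
$q=\lceil d\log n\rceil$ & $(\log d+\log\log n)/D$\\
\hline
$q\log q\le d\log n$ & $(\log q)/D$\\
\hline
\end{tabular}
\end{table}

Two features of the table deserve comment. First, the necessary and the sufficient conditions of \cite{MN11} both reappear as exact limits. The doubly logarithmic term is absent when the noiseless search is long, and unavoidable when it is as short as $d\log n$. Second, in the last row it is optimal to confirm every query separately and take a union bound. No backtracking scheme improves even the constant, although $d$ may be only slightly larger than $(\log q)^3$.

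The lower bound is the main difficulty. The general bound of Gu, Li and Xu \cite{GLX26} draws its logarithmic factor from the minimum degree of a subgraph of the hypercube. Inside a class of VC dimension $d$ that degree is at most $2d$ \cite{HLW}, so it cannot produce more than $\log d$. We instead hide an insertion in a long word whose running count stays in a narrow band. The hiding uses the binary tree mechanism of private counting \cite{DNPR,CSS}, and the narrow band lets us place the problem in low dimension.

\section{Problem Formulation}
Throughout, $f_0\ne f_1$ are fixed, known and mutually absolutely continuous, and $\log(f_1/f_0)$ has a finite second moment under each. We write
\[
D_0=D(f_0||f_1),\quad D_1=D(f_1||f_0),\quad D=\min\{D_0,D_1\}.
\]
Logarithms are natural, and every class has at least two members.

\subsection{Classes of supports}
\begin{definition}
\emph{Halfspace class.} A class $\C$ on a finite set $\X\subset\R^d$, each member of which is the intersection of $\X$ with a halfspace. The class need not contain all such intersections.
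\end{definition}
Ball classes, box classes (with sides parallel to the axes) and orthant classes are defined in the same way. An orthant is a set $\{v: v\le z\}$, with the inequality taken in every coordinate. All these classes have VC dimension at most $2d$. By Sauer's lemma \cite{Sauer}, such a class on at most $n\ge2$ components satisfies
\begin{equation}\label{eqn:sauer}
\log|\C|\le 2d\log(n+1)\le 4d\log n.
\end{equation}

\subsection{Procedures and their cost}
\begin{definition}
\emph{Sequential procedure.} A possibly randomized rule that, given all previous observations, either selects a component to measure or stops and returns an estimate $\hat\S$.
\end{definition}
Procedures need not be coordinate-wise. Let $T$ be the total number of measurements.
\begin{definition}
\emph{Noisy and noiseless cost.} $M_\delta(\C)$ is the infimum of $\max_{\S\in\C}\E_\S[T]$ over procedures with $\P_\S(\hat\S\ne\S)\le\delta$ for all $\S\in\C$. $Q(\C)$ is the least depth of a decision tree that identifies every $\S\in\C$ from exact answers to questions ``is $i\in\S$?''
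\end{definition}
Note that $\log_2|\C|\le Q(\C)\le|\X|$.

\section{Guided Sequential Testing}
As in \cite{TC}, we follow a noiseless decision tree and answer each question with a sequential probability ratio test (SPRT). What we add is a choice of boundaries that works for every class.

\subsection{Details of the procedure}
Take a tree of depth at most $q$ that identifies $\C$. After pruning, each question splits the supports that reach it into two nonempty parts. Set
\begin{equation}\label{eqn:s}
\begin{gathered}
H=\log|\C|,\qquad \theta=\sqrt{H/(eq)},\\
s=\max\left\{1,\frac{2H}{\log(eq/H)}\right\}.
\end{gathered}
\end{equation}
Call a node \emph{even} if each part holds at least a fraction $\theta$ of its supports, and \emph{lopsided} otherwise. At a lopsided node, the answer leading to the larger part is \emph{common} and the other is \emph{rare}; ties are broken arbitrarily. The two boundaries are
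\[
A=\log(2s/\delta),\qquad B=\log(4q/\delta).
\]
Since $H<q$, we have $s<2q$ and $A<B$.

\begin{algorithm}[h]
\caption{Guided sequential testing}
\begin{algorithmic}
\STATE start at the root
\WHILE{the current node is not a leaf}
\STATE give a common answer the boundary $A$, and any other answer the boundary $B$
\STATE take fresh measurements of the node's component until the log-likelihood ratio in favor of one answer exceeds that answer's boundary
\STATE follow that answer
\ENDWHILE
\STATE output: the support at the leaf
\end{algorithmic}
\end{algorithm}

\subsection{Two examples}
If at most one of $n$ components is active and the tree scans them in order, nearly all nodes are lopsided and $s$ is bounded. Null components are dismissed quickly, and an apparent discovery is checked with care.

In binary search on a line, all nodes are even or nearly so, and the procedure spends order $\log\log n$ measurements per question. Backtracking avoids this expense \cite{FRPU}. Section \ref{sec:lower} shows that it cannot always do so in higher dimension.

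\subsection{Ability of guided testing}
\begin{thm}\label{thm:upper}
\emph{Ability of guided testing.} For every class $\C$, every $q\ge Q(\C)$ and every $\delta\in(0,1)$,
\[
M_\delta(\C)\le\frac{q}{D}\left(\log\frac{2s}{\delta}+c_0+4\right),
\]
where $s$ is given by (\ref{eqn:s}) and $c_0=\max_{a\in\{0,1\}}\E_{f_a}[\log^2(f_1/f_0)]/D_a$.
\end{thm}
\begin{proof}
We use two facts about an SPRT. A false answer with boundary $t$ is accepted with probability at most $e^{-t}$ \cite{Wald}. If the true answer has boundary $t$, the expected number of measurements is at most $(t+c_0)/D$. The latter follows from Wald's identity and Lorden's inequality \cite{Lorden}, which bounds the mean overshoot of a random walk with increments $\xi$ of positive mean by $\E[\xi^2]/\E[\xi]$.

Along any path, an even node multiplies the number of remaining supports by at most $1-\theta$, and a rare answer multiplies it by at most $\theta$. So every path has at most $H/\theta$ even nodes, and at most $H/\log(1/\theta)\le s$ rare answers.

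A first mistake must occur on the path of the true support. On that path the false answer has boundary $A$ at no more than $s$ nodes. The error probability is thus at most $se^{-A}+qe^{-B}\le\delta$.

At most $q$ tests are run. The true answer has boundary $B$ only at even nodes and at nodes where it is rare. At each visited node of the second kind, the rare answer is followed with conditional probability at least $1-e^{-A}\ge1/2$. Hence the expected number of such visits is at most $2s$, including visits made after a mistake. It follows that
\[
D\,\E_\S[T]\le q(A+c_0)+\left(\frac H\theta+2s\right)\log\frac{2q}{s}.
\]
Now $2s\log(2q/s)\le 4q/e$. With $x=q/H$ we have $2q/s\le x\log(ex)\le x^2$, and so
\[
\frac H\theta\log\frac{2q}{s}\le 2q\sqrt{e/x}\,\log x\le\frac{4q}{\sqrt e}.
\]
These two terms sum to less than $4q$.
\end{proof}

For instance, suppose $\C$ has VC dimension $d$ and take $q=n$. Sauer's bound $H\le d\log(en/d)$ gives $s\le4d$. Every such class can therefore be recovered with $(\log(d/\delta)+O(1))/D$ measurements per dimension, however large its supports are.

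\section{Lower Bound for Arbitrary Procedures}\label{sec:lower}
It is enough to construct hard orthant classes, by the following standard observation (compare \cite{PT}).

\begin{lem}\label{lem:orth}
\emph{Orthants suffice.} An orthant class in $\R^d$ has VC dimension at most $d$. After moving its components, it can be realized as a box class, a halfspace class or a ball class in $\R^d$. The class of its complements also has VC dimension at most $d$, and can be realized by halfspaces or by balls.
\end{lem}
\begin{proof}
Among $d+1$ points, one lies below the coordinate-wise maximum of the others, so they are not shattered. On a finite set an orthant agrees with a box. Replacing coordinates by ranks, assume that all points $v$ and corners $z$ are integer vectors. The sum $\sum_j(d+1)^{v_j-z_j}$ is at most $d$ if $v\le z$, and at least $d+1$ otherwise. Thus, after mapping $v$ to $((d+1)^{v_j})_j$, each support is strictly separated from its complement by a hyperplane. On a finite set, either side of such a hyperplane agrees with a large ball.
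\end{proof}

\subsection{Hidden insertions}
The next lemma is a change of measure argument, averaged over many neighboring supports. Arguments of this kind are known; see \cite{Castro} and, for the hypercube, \cite[App.~G]{Coding}.

\begin{lem}\label{lem:change}
\emph{Cost of a hidden insertion.} Let $U\subset W$ be random members of $\C$ such that
\begin{enumerate}
\item[(a)] $\P(i\in W\setminus U\mid U)\le1/K$ for every component $i$;
\item[(b)] $\P(W=U)\le\gamma$;
\item[(c)] $\sum_w\max_{u\ne w}\P(U=u,W=w)\le\beta<1$.
\end{enumerate}
Then
\[
M_\delta(\C)\ge\frac{K}{D_0}\left((1-\delta-\gamma)\log\frac1\beta-\log2\right).
\]
\end{lem}
\begin{proof}
Take a procedure with error at most $\delta$ and expected cost at most $M<\infty$ on every support. Let $T_i$ count its measurements of component $i$. Let $P$ be the joint law of $(U,W)$ and the transcript when the procedure is run on $U$. Let $P'$ be the joint law when it is run on $W$. By the chain rule and Wald's identity (see \cite[Lemma 1]{KCG}), and then by (a),
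\[
D(P||P')=D_0\,\E\Big[\sum_{i\in W\setminus U}\E_U[T_i]\Big]\le\frac{D_0M}{K}.
\]
The event $F=\{\hat\S=U\ne W\}$ has $P(F)\ge1-\delta-\gamma$, whereas
\[
P'(F)=\sum_w\sum_{u\ne w}\P(U=u,W=w)\,\P_w(\hat\S=u)\le\beta.
\]
Data processing gives $D(P||P')\ge P(F)\log(1/P'(F))-\log2$, and the lemma follows.
\end{proof}

Our supports are indexed by words over $\{0,1,\dots,G\}$. Positions in a word are called \emph{slots}, and a slot is \emph{filled} if its letter is nonzero. For a letter $a\ne0$ write $\bar a=G+1-a$, and let $\bar0=0$. For $a\ne0$ and any letter $a'$,
\begin{equation}\label{eqn:letters}
a=a'\quad\Longleftrightarrow\quad a\le a'\ \text{ and }\ \bar a\le\bar a'.
\end{equation}
We first express the usual sparse lower bound in these terms.

\begin{lem}\label{lem:sparse}
\emph{The sparse case.} If $q\ge d\to\infty$, there are orthant classes in $\R^d$ on at most $q$ components with
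$M_\delta\ge(1-\delta-o(1))\,q\log d/D_0$.
\end{lem}
\begin{proof}
Let $k=\lfloor d/\log d\rfloor$, $G=\lfloor q/k\rfloor$ and $\sigma=\lfloor k/\log k\rfloor$. The components are the pairs $(p,a)$ with $1\le p\le k$ and $1\le a\le G$. Locate $(p,a)$ at the point whose $p$th pair of coordinates is $(a,\bar a)$ and whose other coordinates vanish. A word $x$ of length $k$ has the support $\{(p,x_p):x_p\ne0\}$, which is cut out by an orthant by (\ref{eqn:letters}).

Let $U$ come from a uniform word with $\sigma$ filled slots. Obtain $W$ by putting a uniform nonzero letter in a uniform empty slot. Lemma \ref{lem:change} applies with $K=(k-\sigma)G\sim q$, $\gamma=0$ and $\beta=1/(\sigma+1)$.
\end{proof}

This class spends two coordinates on every slot. The next construction fits exponentially many slots into polynomially many coordinates.

\subsection{Balanced words}
Fix integers $h,r\ge2$ and $k,G\ge1$, and put
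\[
L=2^h-1,\quad b=4hr,\quad g=4br,\quad N=gL.
\]
Divide the $N$ slots of a word $x$ into $L$ consecutive \emph{cells} of $g$ slots. Let $Z_t(x)$ be the number of filled slots in the first $t$ cells, minus $2bt$. The word is \emph{balanced} if
\[
|Z_t(x)|\le b\qquad\text{for } t=1,\dots,L.
\]
Each cell of a balanced word has at most $4b$ filled slots.

A \emph{stem} is obtained from a balanced word by choosing a filled slot and emptying all later slots. Write $u\preceq x$ if $u_p\in\{0,x_p\}$ for every slot $p$. Our components are the stems, and the balanced word $x$ has the support
\[
\S_x=\{\text{stems } u: u\preceq x\}.
\]
The word $x$ is itself a stem, and is the largest member of $\S_x$. Distinct words therefore have distinct supports.

The class $\C(h,r,k,G)$ consists of $k$ disjoint copies of this construction, called \emph{tracks}. A support is specified by one balanced word for each track.

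\begin{lem}\label{lem:size}
\emph{Size and noiseless cost.} The class $\C(h,r,k,G)$ has $Q\le kNG$, and has at most $(kNG)^{24hrL}$ components.
\end{lem}
\begin{proof}
Read each word from left to right. Given the letters before slot $p$, consider the $G$ ways of filling that slot, and query those that give stems. The one with letter $a$ is a stem in $\S_x$ exactly when $x_p=a$. This determines $x_p$.

A stem has at most $2bL+b\le3bL$ filled slots. The number of components is thus at most $k(NG+1)^{3bL}\le(kNG)^{6bL}$.
\end{proof}

\subsection{Balanced words as orthants}
We use superimposed codes \cite{KS}. Related ideas bound the order dimension of nearby levels of the Boolean lattice \cite{BKKT}.

\begin{lem}\label{lem:embed}
\emph{Embedding.} The class $\C(h,r,k,G)$ is an orthant class in $\R^d$ whenever $d\ge3200\,kh^3r^3$.
\end{lem}
\begin{proof}
Let $J=\lceil e(4b+1)^2\log N\rceil$. We first find sets of slots $R_1,\dots,R_J$ with the following property: for each slot $p$ and each set $E$ of at most $4b$ other slots, some $R_j$ contains $p$ and avoids $E$. Include each slot in each set independently with probability $1/(4b+1)$. One set serves a given pair $(p,E)$ with probability at least $1/(e(4b+1))$. All $J$ sets fail for that pair with probability less than $N^{-(4b+1)}$. There are at most $N^{4b+1}$ pairs, so suitable sets exist.

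Map a word $x$ to the vector $\phi(x)\in\R^{2J}$ with entries
\[
\sum_{p\in R_j}x_p(G+1)^{N-p}\quad\text{and}\quad\sum_{p\in R_j}\bar x_p(G+1)^{N-p}.
\]
These are numbers in base $G+1$, with earlier slots more significant. The sets $R_j$ cover all slots, so $\phi$ is injective. We claim that for every stem $u$ and balanced word $x$,
\begin{equation}\label{eqn:order}
u\preceq x\quad\Longleftrightarrow\quad\phi(u)\le\phi(x).
\end{equation}
The forward implication holds digit by digit.

Suppose $u\not\preceq x$. Let $p$ be the first slot with $u_p\notin\{0,x_p\}$, and let $t$ be its cell. Let $E$ be the set of earlier slots at which $u$ and $x$ differ. By the choice of $p$, each of these is empty in $u$ and filled in $x$. Since $u_p\ne0$, the stem $u$ agrees with a balanced word up to slot $p$. So $u$ has at least $2b(t-1)-b$ filled slots before $p$, while $x$ has at most $2bt+b$. Hence $|E|\le4b$.

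Choose $R_j$ containing $p$ and avoiding $E$. The two words agree on all slots of $R_j$ before $p$. By (\ref{eqn:letters}), either $u_p>x_p$ or $\bar u_p>\bar x_p$. The corresponding entry of $\phi(u)$ exceeds that of $\phi(x)$, which proves (\ref{eqn:order}).

Give each track its own block of $2J$ coordinates. Locate a stem $u$ at $\phi(u)$ in the block of its track, with zeros elsewhere. The support of $(x^1,\dots,x^k)$ is then cut out by the orthant with corner $(\phi(x^1),\dots,\phi(x^k))$. Finally, $4b+1\le17hr$ and $N\le16hr^22^h\le e^{2hr}$, so $2J\le3200h^3r^3$. Any remaining coordinates are set to zero.
\end{proof}

\subsection{Limitation of sequential procedures on balanced words}
We need a distribution on balanced words under which one additional letter is hard to locate. We take the running counts to be distributed as the noise in the binary tree mechanism \cite{DNPR,CSS}.

\begin{lem}\label{lem:tree}
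\emph{Tree noise.} There is a distribution $\pi$ on $\mathbb{Z}^L$ with the following properties.
\begin{enumerate}
\item[(i)] If $Z'$ is obtained from $Z$ by adding $1$ to all entries from some index $j$ onward, then $\pi(Z)\le e^{h/r}\pi(Z')$.
\item[(ii)] $\pi(\max_t|Z_t|\ge b)\le2e^{-h}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $t^-$ be $t$ with its lowest binary one removed. Put $Z_0=0$ and $Y_t=Z_t-Z_{t^-}$. This is a bijection of $\mathbb{Z}^L$, and each $Z_t$ is a sum of at most $h$ distinct entries of $Y$. Under $\pi$, let the $Y_t$ be independent with $\P(Y_t=y)\propto e^{-|y|/r}$.

The change in (i) adds $1$ to $Y_t$ when $j\in(t^-,t]$, and leaves the other entries alone. These intervals have $h$ possible lengths, and those of equal length are disjoint. At most $h$ entries change, which gives (i).

With $a=e^{-1/(2r)}$, summing geometric series gives
\[
\E\,e^{\pm Y_t/(2r)}=\frac{(1+a)^2}{1+a+a^2}\le\frac43.
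\]
By Markov's inequality and a union bound, the probability in (ii) is at most
\[
2L(4/3)^he^{-b/(2r)}\le2(8/3)^he^{-2h}\le2e^{-h}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:lower}
\emph{Limitation of sequential procedures.} For all integers $h,r\ge2$ and $k,G\ge1$, and all $\delta\in(0,1)$, the class $\C=\C(h,r,k,G)$ satisfies
\begin{multline*}
M_\delta(\C)\ge\Big(1-\frac1r\Big)\frac{kNG}{D_0}\\
\times\left[(1-\delta-2e^{-h})\Big(\log(kL)-\frac hr\Big)-\log2\right].
\end{multline*}
\end{thm}
\begin{proof}
In each track independently, draw $Z$ from $\pi$ conditioned on $\max_t|Z_t|\le b$. Then draw a uniform word with these running counts. Call the resulting $k$-tuple $x$ and its law $\mu$.

Next choose a uniform cell among all $kL$ cells, a uniform empty slot of that cell, and a uniform nonzero letter. Insert the letter in the slot. Let $w$ be the result if it is balanced, and let $w=x$ otherwise. We apply Lemma \ref{lem:change} to the supports $U$ of $x$ and $W$ of $w$.

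\emph{Condition (a).} A stem in $W\setminus U$ has exactly one nonzero letter that disagrees with $x$, namely the inserted one. Given $x$, the stem therefore determines the insertion. Every cell has at least $g-4b$ empty slots, so (a) holds with
\[
K=kL(g-4b)G=(1-1/r)kNG.
\]

\emph{Condition (b).} The insertion can destroy balance only if $\max_t|Z_t|=b$ in the chosen track. Conditioning on $\max_t|Z_t|\le b$ increases the probability that $\max_t|Z_t|<b$. By Lemma \ref{lem:tree}(ii), we may take $\gamma=2e^{-h}$.

\emph{Condition (c).} Suppose $w\ne x$ arises by insertion in a cell of $x$ with $c$ filled slots. There are $\binom gc G^c$ ways to fill $c$ slots of a cell, so Lemma \ref{lem:tree}(i) gives
\[
\frac{\mu(x)}{\mu(w)}\le e^{h/r}\,\frac{\binom{g}{c+1}G^{c+1}}{\binom gc G^c}\le e^{h/r}(g-c)G.
\]
The probability of the pair $(x,w)$ is therefore
\[
\frac{\mu(x)}{kL(g-c)G}\le\frac{e^{h/r}}{kL}\,\mu(w).
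\]
Summing over $w$ gives (c) with $\beta=e^{h/r}/(kL)$. This is less than one because $h,r\ge2$.
\end{proof}

\section{The Worst Case Limit}
Fix a type of class: halfspaces, balls or boxes in $\R^d$, or classes of VC dimension at most $d$. Let $M_\delta(n,d,q)$ be the largest value of $M_\delta(\C)$ over classes of that type with at most $n$ components and $Q(\C)\le q$.

\begin{thm}\label{thm:main}
\emph{Limit of sequential testing for structured supports.} Fix $\delta\in(0,1)$ and define $s_*$ by (\ref{eqn:sstar}). Suppose that $d\le q\le n$, that $d\to\infty$, and that
\begin{equation}\label{eqn:range}
\log(s_*/d)=o(d^{1/3}).
\end{equation}
For halfspaces, for balls and for classes of VC dimension at most $d$,
\[
M_\delta(n,d,q)=(1-\delta+o(1))\,\frac{q\log s_*}{D}.
\]
For boxes, the upper bound holds as stated and the lower bound holds with $D_0$ in place of $D$. The upper bound does not require (\ref{eqn:range}).
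\end{thm}
Condition (\ref{eqn:range}) holds for every $q$ if $d/(\log\log n)^3\to\infty$. It also holds whenever $q\ge n^c$ for a fixed $c>0$.

\begin{proof}
Write $\nu=\log n/\log q$, so that $s_*=\min\{q,d\nu\}\ge d$.

\emph{Upper bound.} We compare $s$ in (\ref{eqn:s}) with $s_*$. By (\ref{eqn:sauer}), $H\le4d\nu\log q$. If $q\ge H^2$, then $\log(eq/H)\ge\frac12\log q$, and $s\le16d\nu$. If $q<H^2$, then $H\le8d\nu\log H$. This implies $H\le16d\nu\log(8d\nu)$, and $s\le2H$. In either case
\[
s\le\min\{2q,\ 32d\nu\log(8d\nu)\},
\]
so $\log s\le(1+o(1))\log s_*$.

Let $\delta'=1/\log s_*$. With probability $\delta-\delta'$, stop at once and guess. Otherwise use Theorem \ref{thm:upper} with error $\delta'$. The total error is at most $\delta$, and the expected cost is as claimed.

\emph{Lower bound.} By Lemma \ref{lem:orth} it suffices to treat orthant classes, with $D_0$ in place of $D$. Indeed, taking complements preserves $Q$ and exchanges $f_0$ with $f_1$, which supplies the bound with $D_1$ for the three types other than boxes.

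Let $\rho=s_*/d=\min\{q/d,\nu\}$ and $\ell=\log\rho$. If $\ell\le\sqrt{\log d}$, then $\log s_*\sim\log d$ and Lemma \ref{lem:sparse} applies. We may thus assume $\ell>\sqrt{\log d}$, so that $\ell\to\infty$. Choose
\begin{align*}
r&=\big\lfloor\min\{\ell,(d/\ell^3)^{1/6}\}\big\rfloor, & h&=\lfloor\log_2(\rho/\ell^4)\rfloor,\\
k&=\lfloor d/(3200h^3r^3)\rfloor, & G&=\lfloor q/(kN)\rfloor.
\end{align*}
We have $h\le2\ell$, and by (\ref{eqn:range}) each of $r,h,k$ tends to infinity. Also $N=16hr^2L\le32\rho/\ell$, so $kN\le32q/\ell$. Therefore $G\to\infty$, $kNG\le q$ and $kNG\sim q$.

By Lemma \ref{lem:embed}, $\C(h,r,k,G)$ is an orthant class in $\R^d$. Since $24hrL\le48\rho/\ell^2\le\nu$ eventually, Lemma \ref{lem:size} shows that it has $Q\le q$ and at most $q^\nu=n$ components. Finally,
\[
\log k=\log d-O(\log\ell),\qquad\log L=\ell-O(\log\ell),
\]
and $h/r=o(\ell)$. Thus $\log(kL)-h/r\sim\log s_*$, and Theorem \ref{thm:lower} gives the bound.
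\end{proof}

\subsection{Comparison with unstructured recovery}
Maximizing over the noiseless cost produces the expression that \cite{MN11} obtained for sequential thresholding, with $d$ in place of the sparsity.

\begin{cor}
Fix $\delta\in(0,1)$. Let $n\to\infty$ with $d\le n$ and $d/(\log\log n)^3\to\infty$. Over halfspace classes on at most $n$ points of $\R^d$,
\[
\max_{\C}\frac{M_\delta(\C)}{Q(\C)}=(1-\delta+o(1))\,\frac{\log d+\log\log n}{D}.
\]
\end{cor}
\begin{proof}
For the upper bound, use Theorem \ref{thm:upper} with $q=Q(\C)$ and $s\le8d\log n$, and stop early at random as above. For the lower bound, use Theorem \ref{thm:main} with $q=\min\{n,\lceil d\log n\rceil\}$. For this choice, $\log s_*\sim\log d+\log\log n$.
\end{proof}

\subsection{Comparison with unrestricted queries}
The $O(\log|\C|)$ guarantee of \cite{Nowak} allows queries anywhere in $\R^d$. It can fail on a given set of locations, even when those locations admit an almost perfect noiseless binary search.

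\begin{cor}
Fix $\delta\in(0,1)$. There is $c>0$, depending only on $\delta,f_0,f_1$, such that for all large $d$ some class $\C$, realizable both by halfspaces and by boxes in $\R^d$, has $Q(\C)\le2\log_2|\C|$ and
\[
M_\delta(\C)\ge c\,Q(\C)\max\{d^{1/3},\ \log\log|\C|\}.
\]
\end{cor}
\begin{proof}
Take $k=G=1$, $r=2$ and $h=\lfloor(d/25600)^{1/3}\rfloor$. Lemmas \ref{lem:embed} and \ref{lem:orth} give the realizations. Words with exactly $2b$ filled slots in each cell are balanced, so $|\C|\ge\binom{8b}{2b}^L\ge2^{N/2}$. Hence $Q(\C)\le N\le2\log_2|\C|$. Since $\log2>1/2$, Theorem \ref{thm:lower} gives $M_\delta(\C)=\Omega(Nh)$. Finally, $|\C|\le2^N$, so $\log\log|\C|\le\log N\le4h$.
\end{proof}

\section{Conclusion}
For halfspace classes in the range (\ref{eqn:range}), the worst case cost of noise is governed by the effective sparsity $\min\{q,d\log n/\log q\}$, and a sequence of SPRTs with two boundary values attains it. The limit passes from $\log d$ to $\log d+\log\log n$ as the noiseless search becomes shorter.

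These are worst case statements about specially chosen locations and collections of supports. They do not determine the cost for well spread locations, or for the class of all halfspaces on a point set. We have also not determined the limit when (\ref{eqn:range}) fails, and we do not claim that the exponent $1/3$ is best possible.

\end{document}
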